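# Extension complexity of minimum-time polytopes with minimum down times

Claude

*Autonomous unpublished manuscript*

## Abstract

A system occupies one of $n$ states at each of $T$ time steps, and must keep each state it enters for a prescribed time. Rottner described the convex hull of such schedules with $O(nT)$ inequalities. We determine how much this size can grow when $d\ge1$ of the states also have minimum down times, each at most $\ell$. For fixed $n$, we give an extended formulation of size $O(T\ell^{e(d)})$, where
$$e(d)=\max\{1,\ d-\tfrac12\}.$$
The exponent is optimal in the worst case. For every $\varepsilon>0$ and all large $\ell$, some system with $O(d/\varepsilon)$ states requires size $T\ell^{e(d)-\varepsilon}$ on every horizon $T\ge \ell$. In particular, a minimum down time on a single state can raise the size from linear to $T^{2-\varepsilon}$. If the $d$ down times are equal, the optimal exponent is $\max\{1,d-1\}$. The lower bounds apply to all exact linear formulations and use no complexity assumption.

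&nbsp;

A production unit with several operating modes is commonly subject to two kinds of timing rules. A *minimum up time* $L^i$ keeps the unit in state $i$ for $L^i$ steps once it has entered that state. A *minimum down time* $\ell^i$ forbids a return to state $i$ during the $\ell^i$ steps after leaving it. Both appear in models of combined-cycle units [2, 12] and in mixed-integer optimal control [17].

With minimum up times alone, the convex hull of the feasible schedules is the *minimum-time polytope*, for which Rottner [15] gives a complete description of linear size. For two states this covers down times as well, since the down time of one state is an up time of the other. With more states, down times are a new constraint. For example, let $\ell^0=3$ and let all other minimum times be 1. Then the schedule $0,1,2,2,0$ is feasible and $0,1,2,0,0$ is not.

Call state $i$ *slow* if $\ell^i>\min_{j\ne i}L^j$, and *fast* otherwise. The down time of a fast state is implied by the up times of the other states. Thus [15] settles the case without slow states. We ask how large a formulation must be when there are $d$ slow states and arbitrary additional variables are allowed.

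Let $\ell$ bound the down times. A dynamic program with one counter for each slow state gives size $O(T\ell^d)$ for fixed $n$. Table 1 compares this with the optimal exponent of $\ell$. The dynamic program has the optimal exponent for one slow state. For two or more, a factor $\sqrt\ell$ can be saved, and no larger power of $\ell$ can be saved in general.

| Slow states | Counter formulation | Optimal exponent | Optimal exponent, equal down times |
|---|---|---|---|
| $d=0$ | $0$ | $0$ [15] | $0$ [15] |
| $d=1$ | $1$ | $1$ | $1$ |
| $d\ge2$ | $d$ | $d-\frac12$ | $d-1$ |

Table 1: Exponents $e$ in size bounds $C_nT\ell^e$ valid for every number $n$ of states

**Related work** For two states, Lee, Leung and Margot [7] describe the convex hull in the state variables, and Rajan and Takriti [14] obtain linear size by adding start-up variables. Queyranne and Wolsey [13] also treat maximum times. Rottner [15] handles any number of states in two models: mutually exclusive states with up times, and nested states with a common up and down time. We study the remaining combination, mutually exclusive states with both up and down times. Buchheim [1] gives small formulations for two-state dwell-time constraints in function space, and a negative result for general switching point constraints under the assumption P $\ne$ NP. We know of no earlier superlinear lower bound for the polytopes studied here with a fixed number of states.

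Our upper bounds follow the practice of turning dynamic programs into flow formulations [10]. Our lower bounds use the covering argument of Yannakakis [16] and the unique-disjointness inequalities of Fiorini et al. [3]. The counting lemma we need adapts the induction of Kaibel and Weltge [5] to a large alphabet. Bounds of comparable strength for other polytopes were obtained by Kwan, Sauermann and Zhao [6]. Packing many binary choices into one variable with a large domain is used for extension complexity in [4]. Our way of making all pairs of variables interact is modeled on the graph embeddings of Marx [11] and, for one slow state, on the clique-to-cycle reduction of Lincoln, Vassilevska Williams and Williams [8].

In Section 1, we define the polytope and construct the extended formulations. In Section 2, we prove the matching lower bounds by encoding words in switching times. In Section 3, we consider systems in which all states share one fixed up time and one down time $\ell$. For $n\ge4$ states the exponent then lies between $n-3$ and $n-2$, so linear size already fails for four states with identical parameters.

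## 1 The Up/Down-Time polytope

Let $\mathcal T=\{1,\dots,T\}$, and let $\mathcal N$ be a set of $n\ge2$ states with positive integers $L^i$ and $\ell^i\le\ell$. The set of slow states is $\mathcal D$, and $d=|\mathcal D|$. All intervals are intervals of integers.

**Definition 1.** A *schedule* assigns a state to each time in $\mathcal T$. A *run* of $i$ is a maximal interval $[s,e)$ on which the state is $i$. It *starts* at $s$ and *ends* at $e$. The schedule is *feasible* if:

- every run $[s,e)$ of $i$ with $s>1$ and $e\le T$ satisfies $e-s\ge L^i$;
- whenever a run of $i$ ends at $e$ and a later run of $i$ starts at $s$, we have $s-e\ge\ell^i$.

As in [15], the variable $x^i_t$ indicates that the state at time $t$ is $i$, and $u^i_t$ indicates that a run of $i$ starts at time $t\ge2$. The *up/down-time polytope* $\mathcal P$ is the convex hull of the vectors $(x,u)$ of feasible schedules. Its projection onto the variables $x$ is $\mathcal P_x$.

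The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted. It does not increase when passing to a face or to an affine image. We prove upper bounds for $\mathcal P$ and lower bounds for $\mathcal P_x$, so every bound holds for both.

### 1.1 Flow formulations with shortcuts

We first model the up times by an acyclic graph $G$. It has a node $\mathrm{in}(i,t)$ for $1\le t\le T$, meaning that a run of $i$ starts at $t$. It has a node $\mathrm{out}(i,t)$ for $2\le t\le T+1$, meaning that the current run of $i$ may end at $t$. Each arc carries a vector in the space of $(x,u)$, of which we list the nonzero entries.

- The arc $\mathrm{in}(i,t)\to\mathrm{out}(i,t')$ has $t'=2$ if $t=1$, and $t'=\min\{t+L^i,T+1\}$ otherwise. It carries $x^i_s=1$ for $s\in[t,t')$, and $u^i_t=1$ if $t\ge2$.
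- The arc $\mathrm{out}(i,t)\to\mathrm{out}(i,t+1)$, for $t\le T$, carries $x^i_t=1$.
- The arc $\mathrm{out}(i,t)\to\mathrm{in}(j,t)$, for $j\neq i$ and $t\le T$, carries zero.

The paths from time 1 to time $T+1$ correspond to the schedules satisfying the up times. The vectors along a path add up to $(x,u)$. A node is called slow or fast according to its state.

**Definition 2** (Shortcuts)**.** Let $i,j$ be slow states, possibly equal, and let $t\le t'\le t+2\ell$. A *realization* of the pair $(\mathrm{out}(i,t),\mathrm{in}(j,t'))$ is a path in $G$ between these nodes whose inner nodes are all fast. A pair that has a realization is a *shortcut*.

The next lemma shows that the cost of describing the shortcuts is paid only once, however often they are used.

**Lemma 1.** *Let $H$ be an acyclic graph with a source, a sink and $M$ arcs, each carrying a vector or a shortcut. Let $X$ be the set of vectors obtained by choosing a source–sink path, replacing each shortcut on it by a realization, and adding all vectors. Then*
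$$\operatorname{xc}(\operatorname{conv}X)\le M+O(n^3T\ell).$$

*Proof.* Take a nonnegative unit source–sink flow $f$ in $H$. For each slow node $\nu=\mathrm{out}(i,t)$, let $G_\nu$ be the union of the realizations of the shortcuts starting at $\nu$. It has $O(n^2\ell)$ arcs. Take a nonnegative flow $f^\nu$ from $\nu$ in $G_\nu$, conserved at the fast nodes. For each shortcut $(\nu,\nu')$, require that $f^\nu$ deliver to $\nu'$ the total value of $f$ on the arcs carrying $(\nu,\nu')$. Map these flows to the sum of all arc vectors, weighted by their flow values.

The only inequalities are the $M+O(n^3T\ell)$ nonnegativity constraints. Every element of $X$ is the image of an integer solution.

Conversely, decompose all flows of a solution into paths. Choose a path of $H$ at random according to $f$. Replace each shortcut $(\nu,\nu')$ on it by a random path of $f^\nu$ ending at $\nu'$, with probability proportional to its weight. Such a path is a realization, since $\nu$ is the only slow node with outgoing arcs in $G_\nu$. The result is a random element of $X$ whose expectation is the image of the solution. □

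### 1.2 Extended formulation for $d$ slow states

The *counter* of a state $j$ at time $t$ is $\max\{0,e+\ell^j-t\}$, where $e$ is the end of its last run. It is zero if $j$ has not been used. A state may be entered only when its counter is zero. We write $r\ominus g$ for the result of decreasing each entry of $r$ by $g$, stopping at zero.

During a slow run, only $d-1$ counters are needed. The difficulty is the stretch of fast runs that follows it. We round the additional counter so that it expires at a multiple of a number $B$. This costs a factor $\ell/B$ in place of $\ell$. The returns excluded by rounding are restored by shortcuts, at the cost of a factor $B$.

**Theorem 1.** *For $d\ge1$ and arbitrary up times,*
$$\operatorname{xc}(\mathcal P)=O\Big(n^3T\big((\ell+1)^{d-1/2}+\ell\big)\Big).$$
*If the slow states have equal down times, then*
$$\operatorname{xc}(\mathcal P)=O\Big(n^3T\big((\ell+1)^{d-1}+\ell\big)\Big).$$

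*Proof.* Let $1\le B\le\ell$ be an integer. Let $\theta(i,t)$ be the least multiple of $B$ that is at least $t+\ell^i$. We build a graph $H$ with a source, a sink and four types of nodes. Entries of counter vectors range over $\{0,\dots,\ell\}$.

- **Type 0.** The fast nodes of $G$. These are used before the first slow run.
- **Type 1.** Pairs $(\nu,r)$, where $\nu$ is a node of a slow state $i$ and $r$ is indexed by $\mathcal D\setminus\{i\}$.
- **Type 2.** Tuples $(\nu,i,r,c)$, where $\nu$ is a fast node at some time $t$, the state $i$ is slow, and $r$ is indexed by $\mathcal D\setminus\{i\}$. The rounded counter $c\in\{0,\dots,2\ell\}$ satisfies $c=0$ or $B\mid t+c$.
- **Type 3.** Tuples $\langle i,t,j,r',g\rangle$, where $i\ne j$ are slow, $t\in\mathcal T$, the vector $r'$ is indexed by $\mathcal D\setminus\{i,j\}$, and $0\le g\le2\ell$.

Arcs of $G$ between fast nodes are copied within types 0 and 2. Arcs between nodes of the same slow state are copied within type 1. Each copy keeps its vector, and decreases all counters, including $c$, by the elapsed time, stopping at zero.

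The remaining arcs carry zero unless a shortcut is specified. The source is joined to the type 0 nodes at time 1 and to the nodes $(\mathrm{in}(i,1),0)$. Each arc of $G$ from a fast node to a slow node $\nu$ gives an arc from the type 0 node to $(\nu,0)$. Nodes at time $T+1$ are joined to the sink.

Finally, a run can end at a type 1 node $(\mathrm{out}(i,t),r)$, with $t\le T$, in three ways.

(a) *Early return to $i$.* For each shortcut $(\mathrm{out}(i,t),\mathrm{in}(i,t+g))$ with $\ell^i\le g<\ell^i+B$, an arc carrying it leads to $(\mathrm{in}(i,t+g),r\ominus g)$.

(b) *Early move to another slow state $j$.* An arc leads to $\langle i,t,j,r',r_j\rangle$, where $r'$ is $r$ without its entry $r_j$. Each node $\langle i,t,j,r',g\rangle$ with $g<2\ell$ has an arc increasing $g$ by one. If $(\mathrm{out}(i,t),\mathrm{in}(j,t+g))$ is a shortcut, an arc carrying it leads from $\langle i,t,j,r',g\rangle$ to
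$$\big(\mathrm{in}(j,t+g),\ (r',\ell^i)\ominus g\big),$$
where the added entry is the counter of $i$.

(c) *Long stretch of fast runs.* For each fast state $k$, an arc leads to $(\mathrm{in}(k,t),i,r,\theta(i,t)-t)$. A type 2 node $(\mathrm{out}(k',t'),i,\bar r,0)$ with $t'\le T$ has an arc to $(\mathrm{in}(i,t'),\bar r)$. For each slow $j\ne i$ with $\bar r_j=0$, it also has an arc to $(\mathrm{in}(j,t'),r'')$. Here $r''$ is obtained from $\bar r$ by deleting the entry of $j$ and giving $i$ the counter 0.

The graph $H$ is acyclic, because $G$ is acyclic and arcs within type 3 increase $g$.

Consider a source–sink path with its shortcuts realized. It gives a path of $G$, so the up times hold. By induction along the path, the vector $r$ in a node of type 1 or 2 consists of the true counters, and $c$ is at least the true counter of $i$. In each of (a), (b) and (c), a slow state is therefore entered only when its counter is zero. Hence the schedule is feasible.

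Conversely, take a feasible schedule and a run of a slow state $i$ ending at $t\le T$. If no slow run starts in $[t,\theta(i,t))$, follow (c). Otherwise the next slow run starts at a time $t+g$ with $g<\ell^i+B\le2\ell$. If it is a run of $i$, then $g\ge\ell^i$ and (a) applies. If it is a run of $j\ne i$, then $g\ge r_j$ and (b) applies. Thus the set $X$ of Lemma 1 consists exactly of the vectors of feasible schedules.

Put $M_0=T(\ell+1)^{d-1}$. The nodes are counted as follows.

| Type | Number of nodes | Out-degree |
|---|---|---|
| 0 | $O(nT)$ | $O(n)$ |
| 1 | $O(nM_0)$ | $O(n+B)$ |
| 2 | $O(n^2M_0\,\ell/B)$ | $O(n)$ |
| 3 | $O(n^2M_0)$ | at most 2 |

Taking $B=\lceil\sqrt\ell\,\rceil$ and applying Lemma 1 gives the first bound.

For equal down times, we may assume that their common value is $\ell$. Take $B=1$. A path then enters type 2 with $c=\ell$, and can reach a slow state only when $c=0$. By that time all other counters are zero. We may therefore replace $r$ by 0 on entering type 2. This leaves $O(n^2T\ell)$ nodes of that type and proves the second bound. □

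## 2 Lower bounds for $d$ slow states

We first bound the extension complexity of an auxiliary polytope. We then obtain this polytope as an affine image of a face of $\mathcal P_x$.

### 2.1 Products of correlation polytopes

Let $q=2^h$ with $h\ge1$, and write $[q]=\{0,\dots,q-1\}$.

**Definition 3.** For $m\ge2$ and $a\in[q]^m$, define $y(a)$ by
$$y_{ij\alpha\beta}(a)=\mathbf 1[a_i=\alpha,\ a_j=\beta]\qquad(1\le i<j\le m,\ \ \alpha,\beta\in[q]).$$
Let $\mathcal C(m,q)$ be the convex hull of these vectors.

There exist sets $S_\beta\subseteq[q]$ of size $q/2$, indexed by $\beta\in[q]$, such that no $2h$ of them have $2h$ common elements. Indeed, for independent uniform choices, the expected number of such configurations is at most
$$\binom q{2h}^2 2^{-4h^2}<1.$$
Fix such sets. For tuples $a,b$ over $[q]$ of equal length, let $\mu(a,b)$ be the number of indices $j$ with $a_j\notin S_{b_j}$.

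**Lemma 2.** *Let $A,B\subseteq[q]^m$, and suppose that no pair in $A\times B$ has $\mu=1$. Then at most $(4hq)^m$ pairs in $A\times B$ have $\mu=0$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. For $a',b'\in[q]^{m-1}$, put
$$A(a')=\{\alpha:(a',\alpha)\in A\},\qquad B(b')=\{\beta:(b',\beta)\in B\}.$$
If $\mu(a',b')=0$, the hypothesis gives $A(a')\subseteq S_\beta$ for every $\beta\in B(b')$. Hence $|A(a')|<2h$ or $|B(b')|<2h$.

We count the pairs $((a',\alpha),(b',\beta))\in A\times B$ with $\mu=0$ and $|A(a')|<2h$. Fix $\beta$. Then $(a',b')$ lies in
$$\{a':A(a')\cap S_\beta\ne\emptyset\}\times\{b':\beta\in B(b')\}.$$
This product has no pair with $\mu=1$, since such a pair would extend to one in $A\times B$. By induction there are at most $(4hq)^{m-1}$ choices of $(a',b')$. Each allows fewer than $2h$ choices of $\alpha$. Summing over $\beta$ gives at most $2hq(4hq)^{m-1}$ pairs.

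The pairs with $|B(b')|<2h$ are counted in the same way, by fixing $\alpha$ and using the product
$$\{a':\alpha\in A(a')\}\times\{b':\alpha\in S_\beta\text{ for some }\beta\in B(b')\}.$$
Adding the two counts completes the induction. □

To obtain the factor $T$, we need many independent copies of $\mathcal C(m,q)$. Extension complexity is not additive over Cartesian products in general [9], so we treat the product directly.

**Proposition 1.** *For every $K\ge1$,*
$$\operatorname{xc}\big(\mathcal C(m,q)^K\big)\ \ge\ K\Big(\frac q{16\log_2q}\Big)^m .$$

*Proof.* For fixed $b$, the function $(\mu(a,b)-1)^2$ is affine in $y(a)$. Consider the matrix with rows $(k,b)$, where $1\le k\le K$ and $b\in[q]^m$, with columns $(a^1,\dots,a^K)$, and with entries $(\mu(a^k,b)-1)^2$. Each row lists the slacks at the vertices of a valid inequality that is tight at some vertex. By the covering bound [16] (see also [5, Lemma 2]), the positive entries can be covered by $\operatorname{xc}(\mathcal C(m,q)^K)$ submatrices without zero entries.

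Call an entry *good* if $\mu(a^k,b)=0$. There are $K(q^2/2)^mq^{m(K-1)}$ good entries.

Take a nonempty submatrix without zero entries. Let $B_k$ be the set of $b$ such that $(k,b)$ is one of its rows, and let
$$A_k=\{a:\mu(a,b)\ne1\text{ for all }b\in B_k\}.$$
Its columns lie in $A_1\times\dots\times A_K$. Suppose that $s$ of the sets $B_k$ are nonempty. For any $b$, a fraction $m2^{-m}$ of all $a$ have $\mu(a,b)=1$. Hence $|A_k|\le(1-2^{-m})q^m$ for these $s$ indices. By Lemma 2, the number of good entries in the submatrix is at most
$$s\,(4hq)^m(1-2^{-m})^{s-1}q^{m(K-1)}\le(8hq)^mq^{m(K-1)}.$$
Here we used $s(1-\delta)^{s-1}\le\sum_{i\ge0}(1-\delta)^i=1/\delta$. Dividing the two counts gives the bound. □

### 2.2 Scripts and faces of the polytope

We let the system switch about once every $\lambda$ steps, and read the offset of each switch from a regular grid as a word of digits. A run of length $\lambda+\delta$ adds $\delta$ to the word, so fast states with suitable up times can change single digits. The down time of a slow state compares the current word with a much earlier one. The following definition describes computations that use these two operations.

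**Definition 4** (Scripts)**.** A *script* of width $w\ge2$ on the variables $a_1,\dots,a_m$ is a sequence of *lines* $c_0,\dots,c_{R-1}$. Each line is a $w$-tuple of variables and constants $0,1$. Its first $w-1$ entries form its *body*.

Each line has at most one *mark* from $\{1,\dots,d\}$. Mark $j$ has a *period* $\pi_j\ge1$, and the indices of two lines marked $j$ differ by at least $\pi_j$. The two lines are *linked* if the difference is exactly $\pi_j$. We require two properties.

- **(S1)** The bodies of two linked lines are equal, or else, at the first position where they differ, the earlier line has 0 and the later line has 1.
- **(S2)** For each variable, the lines containing it form a nonempty connected graph under the following adjacency. Two lines are adjacent if they are consecutive and have the variable in a common position, or if they are linked and the variable occurs in the longest common prefix of their bodies.

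Two variables *meet* if some line contains both. The script is *complete* if every two variables meet.

Given a script and a power of two $q\ge2$, put
$$\Phi=(2q)^w,\qquad\lambda=3\Phi,\qquad J=wq,\qquad N=RJ.$$
A *word* is an integer in $[0,\Phi)$ whose $w$ digits in base $2q$ all lie in $[q]$. Position $p\in\{1,\dots,w\}$ has weight $(2q)^{w-p}$. If two words differ by the weight of position $p$, they agree at all other positions, because no carry is possible.

**Definition 5** (System of a script)**.** The system has the following $d+4w+3$ states.

- Slow states $j=1,\dots,d$, with $L^j=\lambda$ and $\ell^j=(\pi_jJ-1)\lambda-q$.
- *Shift states* $(\delta,\eta)$, where $\eta\in\{0,1\}$ and $\delta$ is zero or plus or minus the weight of a position. Their up time is $\lambda+\delta$ and their down time is 1.
- An *idle state*, with both times equal to 1.

**Lemma 3.** *Let $T\ge(N+1)\lambda$. For this system, there are a face $F$ of $\mathcal P_x$ and a map from the schedules in $F$ onto $[q]^m$ with the following property. Whenever the variables $a_i$ and $a_j$ meet, each indicator $\mathbf 1[a_i=\alpha,\ a_j=\beta]$ is an affine function of $x$ on these schedules.*

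*Proof.* We pass to a face three times. Each time, we set to zero some affine functions that are nonnegative on the current face.

*First face: the order of the runs.* Put $t_s=2+s\lambda$ and $c_R=c_{R-1}$. For each step $s=0,\dots,N-1$, define the window $I_s=[t_s,t_{s+1}+\Phi)$ and a set of states $\mathcal A_s$ as follows.

- If $s=kJ$, then $\mathcal A_s=\{j\}$ when $c_k$ is marked $j$, and $\mathcal A_s=\{(0,s\bmod2)\}$ when $c_k$ is unmarked.
- If $kJ<s<(k+1)J$, then $\mathcal A_s$ consists of the states $(\delta,s\bmod2)$, where $\delta$ is zero or plus or minus the weight of a position at which $c_k$ and $c_{k+1}$ differ.

For a non-idle state $i$, set $x^i_t=0$ unless $t\in I_s$ for some $s$ with $i\in\mathcal A_s$. Forbid the idle state on $[t_0+\Phi,t_N)$.

Consecutive sets $\mathcal A_s$ are disjoint, and nonconsecutive windows are separated by a gap. So every non-idle run lies in a single window $I_s$ whose set $\mathcal A_s$ contains its state. Call it a run of step $s$. No window contains time 1 or time $T$, so this run has length at least $\lambda-\Phi/4>2\Phi$. Since $|I_s|=4\Phi$, each step has at most one run. It has exactly one, because nothing else can cover $[t_s+\Phi,t_{s+1})$.

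A schedule in this face therefore consists of an idle run, one run of a state $i_s\in\mathcal A_s$ for each step $s$, and a final idle run. Write the successive switching times as $t_s+\phi_s$, where $0\le s\le N$ and $0\le\phi_s\le\Phi$. Letting $\mathcal A_N$ consist of the idle state, we have
$$\mathbf 1[\phi_s\le\phi]=\sum_{i\in\mathcal A_s}x^i_{t_s+\phi}\quad(0\le\phi\le\Phi),\qquad \mathbf 1[i_s=i]=x^i_{t_s+\Phi}.$$
Hence every function of a single $\phi_s$, or of a single $i_s$, is affine in $x$.

*Second face: words.* The inequalities $\phi_{s+1}-\phi_s\ge L^{i_s}-\lambda$ are valid. Impose equality in all of them. Require every $\phi_s$ to be a word. Require also that $\phi_{kJ}$ *fit* the line $c_k$, for $0\le k<R$: it has the prescribed constants, and equal digits at positions holding the same variable. Each of the last two requirements sets an indicator function of one $\phi_s$ to zero.

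On this face $\phi_{kJ+1}=\phi_{kJ}$. Moreover, $\phi_{kJ}$ and $\phi_{(k+1)J}$ agree at every position where $c_k$ and $c_{k+1}$ have the same entry.

*Third face: links.* Let $c_k$ and $c_{k'}$ be linked lines with mark $j$ and $k<k'$. The time between the corresponding runs of $j$ is
$$(\pi_jJ-1)\lambda+\phi_{k'J}-\phi_{kJ}.$$
The down time of $j$ thus requires $\phi_{k'J}-\phi_{kJ}\ge-q$. Since both last digits lie in $[q]$, this is equivalent to
$$\lfloor\phi_{k'J}/(2q)\rfloor\ge\lfloor\phi_{kJ}/(2q)\rfloor.\tag{1}$$
Let $p$ be the length of the longest common prefix of the two bodies. By (1), the number formed by the first $p$ digits of $\phi_{k'J}$ is at least the corresponding number for $\phi_{kJ}$. Both numbers are affine in $x$. Impose equality for every link, and call the resulting face $F$.

By (S2), a schedule in $F$ gives the same digit to all occurrences of a variable. This defines the map to $[q]^m$. If $a_i$ and $a_j$ occur in $c_k$, their joint indicator is a function of $\phi_{kJ}$, and so it is affine.

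It remains to show that the map is onto. Given $a\in[q]^m$, let $\phi_{kJ}$ be the word obtained by substituting $a$ in $c_k$, for $0\le k\le R$. Set $\phi_{kJ+1}=\phi_{kJ}$. Pass from this word to $\phi_{(k+1)J}$ by changing one digit by one unit at a time. This takes at most $w(q-1)\le J-1$ steps, and zero shifts fill the remaining steps.

All up times hold. For linked lines, (S1) gives (1). For two lines marked $j$ that are not linked, the time between the runs is at least $((\pi_j+1)J-1)\lambda-\Phi\ge\ell^j$. The schedule is therefore feasible, lies in $F$, and is mapped to $a$. □

**Proposition 2.** *Fix a complete script of width $w$ with $m\ge2$ variables and $d$ marks, and let $\varepsilon>0$. For all sufficiently large $\ell$, there is a system with $d+4w+3$ states, exactly $d$ of them slow, and all minimum times at most $\ell$, such that*
$$\operatorname{xc}(\mathcal P_x)\ge T\,\ell^{\frac m{w+1}-1-\varepsilon}\qquad\text{for every }T\ge\ell.$$
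*If the periods are equal, the slow states have equal down times.*

*Proof.* Let $\pi=\max_j\pi_j$ and $T_0=(R+\pi+1)J\lambda$. The number $T_0$ is a constant multiple of $q^{w+1}$ and bounds all minimum times in Definition 5. Choose the largest power of two $q$ with $T_0\le\ell$. Then $q=\Theta(\ell^{1/(w+1)})$.

Put $K=\lfloor T/\ell\rfloor\ge T/(2\ell)$. Concatenate $K$ copies of the script on disjoint sets of variables, each followed by $\pi$ unmarked lines of zeros. No links arise between copies, so this is a script with the same system. Its horizon requirement in Lemma 3 is
$$(K(R+\pi)J+1)\lambda\le KT_0\le T.$$
Since each copy is complete, a face of $\mathcal P_x$ maps affinely onto $\mathcal C(m,q)^K$. Proposition 1 gives the bound. □

### 2.3 Three families of scripts

We now look for complete scripts with a large ratio $m/(w+1)$. A line with body $V$ and last entry $a$ is written $(V\mid a)$.

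**Lemma 4** (One slow state)**.** *For every $k\ge1$, there is a complete script with one mark, width $k+1$ and $2k$ variables.*

*Proof.* The variables are $X_1,\dots,X_k,Y_1,\dots,Y_k$. Put
$$V_i=(Y_1,\dots,Y_i,X_{i+1},\dots,X_k),\qquad V'_i=(X_1,\dots,X_i,Y_{i+1},\dots,Y_k).$$
For $i=1,\dots,k$, write the two lines $(V_{i-1}\mid X_i)$ and $(V_i\mid X_i)$. Then write $(V'_1\mid0),\dots,(V'_k\mid0)$. Mark the first and last lines, and let $\pi_1=3k-1$. These lines have the same body, so (S1) holds.

The variable $Y_i$ occupies position $i$ in an interval of lines. The variable $X_i$ occurs in an initial interval, where consecutive lines share it at position $i$ or at the last position. It also occupies position $i$ in a final interval. The link joins these two intervals, so (S2) holds.

The $X$ variables meet in $V_0$ and the $Y$ variables meet in $V_k$. The variables $Y_i$ and $X_j$ meet in $(V_i\mid X_i)$ if $i\le j$, and in $V'_j$ if $j<i$. □

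**Lemma 5** (Equal periods)**.** *For $d\ge2$ and $k\ge1$, there is a complete script with $d$ marks of equal period, width $k+1$ and $dk$ variables.*

*Proof.* Divide the variables into $k$-tuples $Z_1,\dots,Z_d$. For each variable $a$, write a round of lines $(Z_1\mid a),\dots,(Z_d\mid a)$, marked $1,\dots,d$. All periods equal $d$.

Linked lines have equal bodies, and the links connect all lines with a given body. The round of $a$ is connected through the last position and includes a line with $a$ in its body. Thus (S1) and (S2) hold. In its own round, $a$ meets every other variable. □

With unequal periods, one slow state can be used twice while no other slow state is used. Between these two uses, we replace half of its word and let the old half meet the new half. This accounts for the additional $\frac12$ in the exponent.

**Lemma 6** (Unequal periods)**.** *For $d\ge2$ and $k\ge1$, there is a complete script with $d$ marks, width $2k+2$ and $(2d+1)k+d-1$ variables.*

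*Proof.* Divide the variables into three $k$-tuples $V,X,Y$ and $(2k+1)$-tuples $Z_2,\dots,Z_d$. Put $p=d+1\ge3$. Let $\pi_1=p$, and $\pi_j=2p$ for $j\ge2$.

The script is a sequence of rounds, each with $2p$ lines numbered $0,\dots,2p-1$. In every round, lines $0$ and $p$ are marked 1. For $2\le j\le d$, line $p+j$ is marked $j$ and has body $Z_j$. The other entries are specified in the following order.

1. There is one round for each variable $a$ outside $Y$. Lines $0,\dots,p+1$ have body $(V,0,X)$, and all lines have last entry $a$.
2. There is one middle round, in which all last entries are 0. Lines $0,1,2$ have bodies
$$(V,0,X),\qquad(X,0,X),\qquad(X,1,Y),$$
and lines $3,\dots,p+1$ have body $(V,1,Y)$.
3. There is one round for each variable $a$ in $Y$. Lines $0,\dots,p+1$ have body $(V,1,Y)$, and all lines have last entry $a$.

Linked lines have equal bodies, except for lines $0$ and $p$ of the middle round. These have the common prefix $V$, followed by 0 and 1 respectively. So (S1) holds.

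For (S2), consider first the occurrences in bodies. Those of $Z_j$ are connected by the links of mark $j$. Every body $(V,0,X)$ or $(V,1,Y)$ belongs to a block of consecutive equal bodies that contains a line marked 1. The links of mark 1 connect all these blocks for the variables of $V$. They connect the blocks containing $X$ for the variables of $X$, and the blocks containing $Y$ for the variables of $Y$.

In the middle round, lines 0 and 1 share $X$ in the last $k$ positions of the body. Lines 1 and 2 share $X$ in the first $k$ positions, and lines 2 and 3 share $Y$. Finally, the occurrences of a variable $a$ in the last position fill one round, which also contains $a$ in a body. So (S2) holds.

Each variable outside $Y$ meets all other variables outside $Y$ in its own round. Each variable of $Y$ meets all other variables outside $X$ in its own round. The variables of $X$ meet those of $Y$ in line 2 of the middle round. Hence the script is complete. □

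### 2.4 The optimal exponent

**Theorem 2.** *Let $d\ge1$ and $0<\varepsilon\le1$. There is a number $n=O(d/\varepsilon)$ such that, for all sufficiently large $\ell$, some system with $n$ states, exactly $d$ of them slow, and all minimum times at most $\ell$ satisfies*
$$\operatorname{xc}(\mathcal P_x)\ge T\,\ell^{\max\{1,\,d-1/2\}-\varepsilon}\qquad\text{for every }T\ge\ell.$$
*If the slow states are required to have equal down times, the same statement holds with exponent $\max\{1,d-1\}-\varepsilon$.*

*Proof.* For the scripts of Lemmas 4, 5 and 6, the quantity $\frac m{w+1}-1$ equals, respectively,
$$1-\frac4{k+2},\qquad d-1-\frac{2d}{k+2},\qquad d-\frac12-\frac{2d+5/2}{2k+3}.$$
Choose $k=O(d/\varepsilon)$ so that the last fraction in the relevant expression is at most $\varepsilon/2$. Apply Proposition 2 with $\varepsilon/2$. □

**Corollary 1.** *Fix $d\ge1$. Consider the exponents $e$ for which there are constants $C_n$ such that $\operatorname{xc}(\mathcal P)\le C_nT\ell^e$ for all $n,T,\ell$ and all $n$-state systems with $d$ slow states and down times at most $\ell$. The least such exponent is $\max\{1,d-\frac12\}$. For slow states with equal down times, it is $\max\{1,d-1\}$.*

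*Proof.* Theorem 1 attains these exponents, and Theorem 2 excludes smaller ones. □

**Corollary 2** (One down time)**.** *For every $\varepsilon>0$, there is a number $n$ with the following property. For all large $T$, some $n$-state system in which only one state has a down time greater than 1 satisfies $\operatorname{xc}(\mathcal P_x)\ge T^{2-\varepsilon}$.*

*Proof.* Take $d=1$ and $\ell=T$ in Theorem 2. All fast states in Definition 5 have down time 1. □

Removing that single down time leaves a minimum-time polytope, which has a description of size $O(nT)$ by [15].

## 3 The case of common minimum times

The systems of Section 2 use state-dependent up times, and their number of states grows as $\varepsilon$ decreases. We now show that linear size also fails for four states with identical parameters. Throughout this section, $L^i=L$ and $\ell^i=\ell$ for all $i$.

**Lemma 7.** *Let $r=n-2$, let $q\ge2$ be a power of two, and let $k\ge1$. Put $Q=q^k$ and $m=rk$. Suppose that $m\ge2$, $\ell\ge2LrQ$ and $T\ge Km^2q^2\ell$. Then a face of $\mathcal P_x$ maps affinely onto $\mathcal C(m,q)^K$.*

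*Proof.* Name the states $0,\dots,r$, read modulo $r+1$, and $*$. The numbered states will be used in cyclic order, with occasional runs of $*$ between them.

There are $K$ blocks, starting at times $2+bm^2q^2\ell$ for $0\le b<K$. Each consists of $m(m-1)q^2$ consecutive periods of length $\ell$, and is followed by a gap of length at least $\ell$. Each period starts with $r$ consecutive windows of length $2LQ$. Number all windows chronologically by $g=1,2,\dots$. Let $\theta_g$ be the start of window $g$, and put
$$I_g=[\theta_g,\theta_g+(2Q-1)L).$$

Fix the state to be 0 before $I_1$, and to be $g$ from the end of $I_g$ until $I_{g+1}$ or the end of the horizon. Within $I_g$, allow only $g-1$, $g$ and $*$. Allow $*$ only on the intervals
$$[\theta_g+2Lv,\ \theta_g+2Lv+L),\qquad v\in O_g.$$
The sets $O_g\subseteq[Q]$ are chosen below. They are empty in the even-numbered periods of each block.

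Since $|I_g|<\ell$, state $g-1$ occupies an initial segment of $I_g$ and state $g$ a final segment. Between them there is either nothing or one full permitted interval of $*$. Every function of the time at which state $g-1$ ends is affine in $x$. We may therefore pass to the face where this time is $\theta_g+2Lv_g$ for some $v_g\in[Q]$. Let
$$z_g=\frac1L\sum_{t\in I_g}x^*_t\in\{0,1\}.$$
A schedule of this face is determined by the pairs $(v_g,z_g)$, where $z_g=1$ requires $v_g\in O_g$.

Every such choice satisfies the up times. The down time of $*$ holds exactly when each period has at most one $z_g$ equal to 1. State $g-1$ is next entered in window $g+r$. If that window is in another block, the down time holds automatically. Otherwise $\theta_{g+r}=\theta_g+\ell$, and the time between the two runs is
$$\ell+2L(v_{g+r}-v_g)+Lz_{g+r}.$$
This is at least $\ell$ exactly when $v_{g+r}\ge v_g$.

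Pass to the face where $v_{g+r}=v_g$ within each block. A block then holds $r$ arbitrary numbers in $[Q]$. Their base-$q$ digits form a vector $a\in[q]^m$.

Assign the odd-numbered periods of each block bijectively to the indices $(i,j,\alpha,\beta)$ of Definition 3. In the period of $(i,j,\alpha,\beta)$, let $O_g$ consist of the values of $v_g$ that contradict $a_i=\alpha$ or $a_j=\beta$. Put $y_{ij\alpha\beta}=1-\sum_g z_g$, where the sum is over that period.

If $(a_i,a_j)=(\alpha,\beta)$, then $y_{ij\alpha\beta}=1$. Otherwise both values 0 and 1 are possible, independently of the other periods. Hence $\sum_{\alpha,\beta}y_{ij\alpha\beta}\ge1$ is valid for all $i<j$. On the face where all these inequalities are tight, $y=y(a)$ in each block, and every choice of the $K$ vectors $a$ occurs. □

**Theorem 3.** *Fix $n\ge4$, $L\ge1$ and $\varepsilon>0$. For all sufficiently large $\ell$ and all $T\ge\ell^{1+\varepsilon}$, the $n$-state system with common times $L$ and $\ell$ satisfies*
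$$T\,\ell^{\,n-3-\varepsilon}\ \le\ \operatorname{xc}(\mathcal P_x)\ \le\ \operatorname{xc}(\mathcal P)\ =\ O\big(n^3T(\ell+1)^{n-2}\big).$$

*Proof.* Fix $k>4/\varepsilon$, and take the largest power of two $q$ with $2L(n-2)q^k\le\ell$. Then $q=\Theta(\ell^{1/k})$, so $m^2q^2\ell\le\ell^{1+\varepsilon/2}$ for large $\ell$. Apply Lemma 7 with $K=\lfloor T/\ell^{1+\varepsilon/2}\rfloor$. Since $(q/(16\log_2q))^m=\ell^{\,n-2-o(1)}$, Proposition 1 gives the lower bound.

For the upper bound, use a network with nodes $(i,j,t,\rho)$, where $i\ne j$ and $2\le t\le T+1$. For $t\le T$, such a node means that the current run of $i$ may end at $t$, that the next state will be $j$, and that the counter of $j$ is zero. The vector $\rho$ lists the other $n-2$ counters.

One arc stays in $i$ for one more step. The other arcs switch to $j$ at time $t$, set $\rho_i=\ell$, and choose the following state $j'\ne j$. They keep state $j$ until time
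$$\min\{T+1,\ t+\max\{L,\rho_{j'}\}\}.$$
Each arc updates the counters and carries the entries of $(x,u)$ for the times it covers. The source is joined to every node $(i,j,2,0)$ by an arc carrying $x^i_1=1$. Nodes at time $T+1$ are joined to the sink.

The source–sink paths yield exactly the feasible schedules, with an arbitrary successor chosen for the last run. The network has $O(n^3T(\ell+1)^{n-2})$ arcs, and its unit flows give the required formulation. □

**Corollary 3.** *For $n\ge4$, $L=1$, $\ell=512n$ and $T=2^{25}n^3$, we have $\operatorname{xc}(\mathcal P_x)\ge2^{n-2}$. Hence, even with common minimum times, there is no formulation of size polynomial in $n$ and $T$.*

*Proof.* Apply Lemma 7 and Proposition 1 with $q=256$ and $k=K=1$. □

## 4 Conclusion and perspectives

The linear-size description of the minimum-time polytope does not extend to minimum down times in general, even for a single slow state and even with additional variables. With $d\ge1$ slow states, the optimal worst-case exponent of $\ell$ is $\max\{1,d-\frac12\}$. It is $\max\{1,d-1\}$ when their down times are equal. Both exponents are attained by coupled network flows.

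Two questions remain open. For common minimum times, the bounds of Theorem 3 differ by a factor of about $\ell$, and we have not decided whether three states admit linear size. Also, our lower bounds concern exact formulations. It would be useful to know how closely formulations of linear size can approximate these polytopes on unit commitment instances.
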